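# The Measurement Region of Differential $\ell_1$-Minimization for Sequences with Sparse Increments

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many linear measurements $n_k$ must be taken of each vector in a sequence $(x_k)_{k=1}^K$ in $\mathbb R^p$ whose increments $x_k-x_{k-1}$ are $S_k$-sparse. Ba, Babadi, Purdon and Brown proved that differential $\ell_1$-minimization is exact when the measurement matrices are nested and every frame receives on the order of $\psi(S_k)=S_k\log(ep/S_k)$ measurements. We show that, with suitably overlapping Gaussian matrices, the same convex program needs much less. It is enough that every interval of frames receives a constant times the sum of $\psi(S_k)$ over the increments inside and bordering it, *with the largest term left out*. When all $S_k\ge2$, this condition is also necessary, up to the constant, for every choice of matrices and weights. We then attain the same region with one stream of rows fixed before the sparsity levels are known. We also find the exact region for uniqueness and give an explicit error bound under bounded noise.

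## 1 Introduction

Compressive sensing (CS) recovers an $S$-sparse vector in $\mathbb R^p$ by $\ell_1$-minimization from about $\psi(S)=S\log(ep/S)$ linear measurements [2, 3]. Dynamic CS concerns sequences, such as videos, that change sparsely from frame to frame. Ba et al. [1] proposed minimizing a weighted sum of the $\ell_1$-norms of the increments. Their main theorem gives exact recovery when $A_2=\dots=A_K$ is a submatrix of $A_1$ and each $A_k$ has a restricted isometry property (RIP) of order proportional to $S_k$.

This makes the sampling rate depend on the largest increment. A single scene cut forces every frame to be sampled at the rate of the cut. Later guarantees also impose a condition at each frame. Kazemipour et al. [4] treat noise and compressible innovations, with nested matrices and an RIP at every time. Recursive methods [5] and adaptive-rate methods [6] must acquire enough measurements of a change when it occurs. Poe et al. [7] characterize $\ell_1$ recovery for a given time-invariant system through a null space property, which leaves open how measurements may be distributed over time.

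Trade-offs between the measurements of different signals have been studied in distributed CS, for ensembles with a common component. Duarte et al. [8] obtain nearly matching bounds using enumerative decoding. Baron et al. [9] give a convex scheme in which two signals share rows, so that their difference can be decoded first. They note that the region it achieves is loose. The idea of sharing rows, which we borrow, has a counterpart in Slepian–Wolf coding [10].

To our knowledge, the set of measurement schedules that permit recovery of a sequence with sparse increments has not been determined. We show that, up to the value of the absolute constant $C$, it is described by

$$\sum_{k=a}^b n_k\ \ge\ C\Big(\sum_{k=a}^{b+1}\psi(S_k)-\max_{a\le k\le b+1}\psi(S_k)\Big)\qquad\text{for all }1\le a\le b\le K, \tag{1}$$

where $S_{K+1}=\max_{k\le K}S_k$. A large or even dense increment can therefore be paid for by the frames around it, and no logarithmic factor is lost.

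Section 2 sets up the problem. Section 3 contains the results and their proofs, Section 4 evaluates the region in two examples, and Section 5 discusses what remains open.

## 2 Problem Formulation and Notation

Every sequence starts from $x_0=0$. Fix integers $1\le S_k\le p$. A sequence is *admissible* if $w_k=x_k-x_{k-1}$ has at most $S_k$ nonzero entries for each $k$. We observe $y_k=A_kx_k+e_k$, where $A_k\in\mathbb R^{n_k\times p}$. Logarithms are natural. The function $\psi$ is increasing and concave on $[0,p]$, and $\psi(S)/S$ is decreasing.

For weights $\lambda_k>0$, put $\mathcal N(x)=\sum_k\lambda_k\|x_k-x_{k-1}\|_1$ and consider

$$\min_x\ \mathcal N(x)\quad\text{s.t.}\quad A_kx_k=y_k,\quad k=1,\dots,K, \tag{P1}$$

$$\min_x\ \mathcal N(x)\quad\text{s.t.}\quad \|y_k-A_kx_k\|_2\le\epsilon_k,\quad k=1,\dots,K. \tag{P2}$$

The programs of [1] use the *standard weights* $\lambda_k=1/\sqrt{S_k}$. We call (P1) *exact* if, without noise, every admissible sequence is the unique minimizer for its own measurements.

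Throughout, $h$ is an error sequence and $d_k=h_k-h_{k-1}$. For index sets $T_k$, write $\mathcal N_T(h)=\sum_k\lambda_k\|d_{k,T_k}\|_1$. If $\mathcal N(\bar x+h)\le\mathcal N(\bar x)$, the triangle inequality gives the usual cone constraint

$$\mathcal N(h)\le2\mathcal N_T(h)+2\sum_k\lambda_k\|\bar w_{k,T_k^c}\|_1. \tag{2}$$

Call $h$ *null* if $A_kh_k=0$ for all $k$. By (2), (P1) is exact if $\mathcal N_T(h)<\mathcal N(h)/2$ for all nonzero null $h$ and all sets with $|T_k|\le S_k$.

**Covering.** Given positive numbers $m_1,\dots,m_K$, set $m_{K+1}=\max_{k\le K}m_k$ and

$$D_m(a,b)=\sum_{k=a}^{b+1}m_k-\max_{a\le k\le b+1}m_k .$$

We say that $(n_k)$ *covers* $(m_k)$ if $\sum_{k=a}^bn_k\ge D_m(a,b)$ for all $1\le a\le b\le K$. Thus (1) says that $(n_k)$ covers $(C\psi(S_k))$. The quantity $D_m(a,b)$ is the smallest sum obtainable by omitting one term. It is therefore monotone and homogeneous in $m$, and the frame-wise condition $n_k\ge m_k$ implies covering.

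**The rewinding design.** Take rows $(\varphi_i)_{i\in\mathbb Z}$ in $\mathbb R^p$ and positive integers $m_k$. At time $k$, move a pointer back by $m_k$ rows and then read $n_k$ rows:

$$q_0=0,\qquad s_k=q_{k-1}-m_k,\qquad q_k=s_k+n_k .$$

The matrix $A_k$ has rows $\varphi_i$ for $s_k<i\le q_k$. The *window* of increment $k$ is the set $W_k=\{s_k+1,\dots,q_{k-1}\}$ of $m_k$ indices, and $\Phi_k$ is the matrix formed by these rows. Since $x_0=0$, we regard frame $0$ as reading every row.

## 3 Theoretical Results

We begin by showing that covering makes each row of a window appear on both sides of its increment. This settles uniqueness. We then prove exact recovery by (P1), a matching converse, and a version with a fixed stream of rows. The noisy case comes last.

**Lemma 1** (Shared Rows).

*Use the rewinding design and suppose $(n_k)$ covers $(m_k)$. For each $k$ there are nondecreasing maps $\ell:W_k\to\{0,\dots,k-1\}$ and $r:W_k\to\{k,\dots,K\}$ such that frames $\ell(i)$ and $r(i)$ both read row $i$. Every $j$ in*

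$$N(k)=\{j\ne k:\ \min\ell<j\le\max r\}$$

*satisfies $m_j<m_k$. If $(n_k)$ covers $((\Lambda+1)m_k)$ with $\Lambda>0$, then $m_j<m_k/\Lambda$.*

*Proof.* Let $r(i)$ be the first $r\ge k$ with $q_r\ge i$. It exists because covering on $[k,K]$ gives $q_K\ge q_{k-1}$. Either $r=k$ or $s_r<q_{r-1}<i$, so frame $r$ reads row $i$.

Let $\ell(i)$ be the last $\ell\in[1,k-1]$ with $s_\ell<i$, or $0$ if there is none. If $\ell\ge1$, either $\ell=k-1$ or $q_\ell>s_{\ell+1}\ge i$, so frame $\ell$ reads row $i$. Both maps are nondecreasing.

Take $j\in N(k)$ and put $a=\min(j,k)$, $b+1=\max(j,k)$. If $j>k$ then $q_{j-1}<q_{k-1}$, and if $j<k$ then $s_j>s_k$. In both cases this reads

$$\sum_{u=a}^bn_u<\sum_{u=a}^{b+1}m_u-m_j. \tag{3}$$

By covering, $m_j<\max_{a\le u\le b+1}m_u$. All indices strictly between $j$ and $k$ also lie in $N(k)$, so induction on $|j-k|$ shows that this maximum is $m_k$.

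Under the stronger hypothesis, (3) gives $(\Lambda+1)D_m(a,b)<D_m(a,b)+m_k$. Since $D_m(a,b)\ge m_j$, the last claim follows. $\square$

For any sequence $h$ and any $i\in W_k$, we have

$$h_{r(i)}-h_{\ell(i)}=d_k+\sum_{j\in N(k):\ \ell(i)<j\le r(i)}d_j . \tag{4}$$

The inner product of the left side with $\varphi_i$ is a difference of two measurements of $h$.

**Lemma 2** (The Exact Region for Uniqueness).

*Let $m_k=\min(2S_k,p)$. Matrices $A_k\in\mathbb R^{n_k\times p}$ whose noiseless measurements determine every admissible sequence exist if and only if $(n_k)$ covers $(m_k)$.*

*Proof.* Suppose covering holds, and use the rewinding design with $\varphi_i=(1^i,2^i,\dots,p^i)$. Process the increments in order of increasing $m_k$. When $k$ is reached, the increments indexed by $N(k)$ are known, so (4) yields $\Phi_kw_k$. Any $m_k$ columns of the Vandermonde matrix $\Phi_k$ are independent, so $w_k$ is determined.

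Suppose covering fails on $[a,b]$. Consider the tuples $(d_a,\dots,d_{b+1})$ that sum to zero and have each $d_k$ supported on the first $m_k$ coordinates. They form a space of dimension $D_m(a,b)$, and they are the increments of sequences vanishing outside $[a,b]$. Since $D_m(a,b)>\sum_{k=a}^bn_k$, one such nonzero sequence is null. Splitting each increment into two $S_k$-sparse parts writes it as a difference of admissible sequences. $\square$

Each decoding step in this proof is Prony's method or a linear solve, so no search over supports is needed.

To analyze (P1) with the standard weights, we need a lower bound for Gaussian rows applied to a vector that varies from row to row. For $f=(f_1,\dots,f_m)$ with $f_i\in\mathbb R^p$, set $f_0=f_{m+1}=0$ and

$$|f|=\frac1m\sum_{i=1}^m\|f_i\|_2,\qquad V(f)=\sum_{i=0}^m\|f_{i+1}-f_i\|_1 .$$

**Lemma 3** (Gaussian Rows and Bounded Variation).

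*Let $C_0$ be a sufficiently large absolute constant, let $1\le S\le p$ and $m\ge C_0\psi(S)$, and let $\varphi_1,\dots,\varphi_m$ be independent $N(0,I_p)$ vectors. With probability at least $1-(ep)^{-C_0/2048}$, every $f$ satisfies*

$$|f|\le\frac2m\sum_{i=1}^m|\langle\varphi_i,f_i\rangle|+\frac{V(f)}{16\sqrt S}. \tag{5}$$

*Proof.* Let $F=\{f:|f|\le1,\ V(f)\le16\sqrt S\}$ and

$$Z=\sup_{f\in F}\Big(\sqrt{2/\pi}\,|f|-\frac1m\sum_i|\langle\varphi_i,f_i\rangle|\Big).$$

If $Z\le1/4$, then (5) holds when $|f|=1$, and hence always. Symmetrization and contraction [15] give

$$\mathbb EZ\le4\,\mathbb E\sup_{f\in F}\frac1m\sum_i\langle\varphi_i,f_i\rangle .$$

For $t\ge1$ and each coordinate $c$, let

$$\beta_c=\max_I\frac{\big(|\sum_{i\in I}\varphi_{ic}|-t\sqrt m\big)_+}{|I|},$$

where $I$ ranges over the integer intervals in $[1,m]$. For $u>0$, split the level sets $\{i:f_{ic}>u\}$ and $\{i:f_{ic}<-u\}$ into maximal intervals. Integrated over $u$, the number of intervals is half the variation of coordinate $c$, and their total length is $\sum_i|f_{ic}|$. Hence, for $f\in F$,

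$$\frac1m\sum_i\langle\varphi_i,f_i\rangle\le\frac{tV(f)}{2\sqrt m}+\frac1m\sum_{i,c}\beta_c|f_{ic}|\le8t\sqrt{S/m}+\|\beta\|_2 .$$

Realize the partial sums of $\varphi_{ic}/\sqrt m$ as a Brownian motion on $[0,1]$ at the times $i/m$. Let $H$ be its Hölder constant of exponent $1/3$. Then

$$\sqrt m\,\beta_c\le\sup_{0<z\le1}\frac{(Hz^{1/3}-t)_+}{z}\le H^3\,\mathbf 1_{\{H>t\}},$$

because the numerator vanishes unless $z>(t/H)^3$. By Fernique's theorem [15], $\mathbb Ee^{2\kappa H^2}<\infty$ for an absolute $\kappa\in(0,1]$. Thus $\mathbb E\beta_c^2=O(e^{-\kappa t^2}/m)$. Taking $t^2=\kappa^{-1}\log(ep/S)$ gives $\mathbb EZ=O(\sqrt{\psi(S)/m})$, which is at most $1/8$ for large $C_0$.

On $F$ we have $\|f_i\|_2\le V(f)/2\le8\sqrt S$, so $\sum_i\|f_i\|_2^2\le8m\sqrt S$. Therefore $Z$ is a Lipschitz function of the Gaussian matrix, with squared Lipschitz constant at most $8\sqrt S/m$. Gaussian concentration [14] gives

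$$\mathbb P(Z>1/4)\le\exp\big(-m/(1024\sqrt S)\big).$$

Finally, $\log(ep)\le(1+\log S)\log(ep/S)\le2\psi(S)/\sqrt S$, which gives the stated probability. $\square$

In the *Gaussian rewinding design*, $m_k=\lceil C_0\psi(S_k)\rceil$, and $(\varphi_i)$ consists of $P=\lceil C_0p\rceil$ independent $N(0,I_p)$ rows repeated periodically. Let $\mathcal G$ be the event that (5) holds for every $S\le p$ and every run of $\lceil C_0\psi(S)\rceil$ consecutive rows. There are only $Pp$ cases, so $\mathbb P(\mathcal G)\ge1-(ep)^{-10}$ for large $C_0$. This event does not depend on $K$, $(S_k)$ or $(n_k)$.

**Theorem 4** (Exact Recovery Throughout the Region).

*(a) Use the rewinding design and suppose $(n_k)$ covers $(m_k)$. Suppose that, for each $k$, ordinary $\ell_1$-minimization with $\Phi_k$ recovers all $S_k$-sparse vectors. Then (P1) is exact for suitable weights. If every $N(k)$ is empty, it is exact for all weights.*

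*(b) There is an absolute constant $C$ such that, on $\mathcal G$, the following holds for all $K$, $(S_k)$ and $(n_k)$ satisfying (1). With the Gaussian rewinding design and the standard weights, (P1) is exact.*

*Proof.* Write $U_k=\sum_{j\in N(k)}\|d_j\|_1$.

(a) By the null space property [14, Theorem 4.5] and compactness, there is $\theta<1/2$ with $\|d_T\|_1\le\theta\|d\|_1$ for all $k$, all $d\in\ker\Phi_k$ and all $|T|\le S_k$. Projecting onto the kernel extends this to all $d$, with an added multiple of $\|\Phi_kd\|_2$. For null $h$, identity (4) bounds $\|\Phi_kd_k\|_2$ by a multiple of $U_k$. So for some $\Gamma$ depending only on the matrices,

$$\|d_{k,T_k}\|_1\le\theta\|d_k\|_1+\Gamma U_k .$$

If all $N(k)$ are empty, then $\mathcal N_T(h)\le\theta\mathcal N(h)$ for any weights. Otherwise take $\lambda_k=\xi^{m_k}$ with $0<\xi<1$. Lemma 1 gives $\mathcal N_T(h)\le(\theta+\Gamma K\xi)\mathcal N(h)$, and a small $\xi$ suffices.

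(b) Take $C=1602\,C_0$, so that $(n_k)$ covers $(801\,m_k)$. For $j\in N(k)$, Lemma 1 gives $m_k>800\,m_j$. Hence $\psi(S_k)>400\,\psi(S_j)$, and so $S_k>400\,S_j$.

Fix $j$, and list the indices $k$ on one side of $j$ with $j\in N(k)$ as $k_1,k_2,\dots$, in order of increasing distance. Since $N(k)\cup\{k\}$ is an interval, $k_v\in N(k_{v+1})$. Thus

$$S_{k_v}\ge400^vS_j,\qquad m_{k_v}\ge400^vm_j. \tag{6}$$

Adding the two sides gives $\sum_{k:\,j\in N(k)}\lambda_k\le\frac2{19}\lambda_j$.

Now let $h$ be any sequence. Fix $k$ and put

$$f_i=h_{r(i)}-h_{\ell(i)}\quad(i\in W_k),\qquad R_k=\frac1{m_k}\sum_{i\in W_k}|\langle\varphi_i,f_i\rangle| .$$

Because $\ell$ and $r$ are monotone, each $d_j$ occurs in (4) for an interval of values of $i$. Therefore $V(f)\le2(\|d_k\|_1+U_k)$. Identity (4) also gives $\|d_{k,T_k}\|_1\le\sqrt{S_k}\|f_i\|_2+U_k$ for each $i$. Averaging over $i$ and applying (5),

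$$\|d_{k,T_k}\|_1\le2\sqrt{S_k}\,R_k+\tfrac18\|d_k\|_1+\tfrac98U_k .$$

Multiply by $\lambda_k$ and sum over $k$. Since $\frac98\cdot\frac2{19}<\frac18$, we obtain

$$\mathcal N_T(h)\le\tfrac14\mathcal N(h)+2\sum_kR_k. \tag{7}$$

If $h$ is null, every $R_k$ vanishes, and exactness follows. $\square$

We make three remarks.

First, part (a) contains Theorem 2 of [1]. If $m_k=n_k$ is nonincreasing, then $q_k=0$ for all $k$, the matrices $A_k=\Phi_k$ are nested, and every $N(k)$ is empty. The RIP assumed in [1] supplies the hypothesis on $\Phi_k$ [2]. More generally, part (a) carries static measurement bounds over to sequences with no loss in their constants.

Second, the design is causal: $A_k$ depends only on the sparsity levels and numbers of rows up to time $k$.

Third, the weights are immaterial for nested matrices, but they are essential here. If $n_k<S_k$ and $k<K$, the kernel of $A_k$ contains an $S_k$-sparse $v\ne0$. A step from $0$ to $v$ at time $k$ then has the same measurements as the same step at time $k+1$. Exactness forces $\lambda_k<\lambda_{k+1}$, and any decoder needs information on where large increments may occur.

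We next show that (1) cannot be weakened. The proof extends the packing argument of Foucart et al. [11] to sequences and arbitrary weights.

**Theorem 5** (Necessity of the Interval Condition).

*Let $S_k\ge2$ for all $k$. If (P1) is exact for some matrices and some positive weights, then (1) holds with $C=1/216$.*

*Proof.* Fix $[a,b]$. Let $n=\sum_{k=a}^bn_k$, and let $D$ be the expression in parentheses in (1). Let $X$ be the space of sequences vanishing outside $[a,b]$, and let $\mathcal A$ be the measurement map on $X$. Its range has dimension at most $n$ and carries the norm

$$\|y\|_*=\min\{\mathcal N(x):x\in X,\ \mathcal Ax=y\}.$$

By exactness, $\|\mathcal Ax\|_*=\mathcal N(x)$ for every admissible $x\in X$.

Sort the indices $a,\dots,b+1$ as $k_1,k_2,\dots$ by decreasing $S_k$, and form the pairs $(k_{2u-1},k_{2u})$. Put

$$\nu_u=\lfloor S_{k_{2u}}/2\rfloor,\qquad B_u=\lfloor p/\nu_u\rfloor\ge2,\qquad E=\sum_u\nu_u\log B_u .$$

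We have $\sum_u\psi(S_{k_{2u}})\ge D/2$. Concavity gives $\psi(\nu_u)\ge\psi(S_{k_{2u}})/3$. Also $B_u^4\ge e(B_u+1)\ge ep/\nu_u$. Together these give $E\ge D/24$.

For each pair, fix $\nu_u$ disjoint groups of $B_u$ coordinates. Choose one coordinate from each group, uniformly and independently, and let $v_u$ be the indicator vector of the chosen coordinates. Let $x$ have increments

$$\pm\frac{\log B_u}{\lambda_{k_{2u-1}}+\lambda_{k_{2u}}}\,v_u$$

at the two indices of pair $u$, with opposite signs, and no other increments. Here $\lambda_{K+1}=0$, and an increment at $K+1$ is discarded. Then $x\in X$ and $\mathcal N(x)=E$.

For any fixed outcome $x'$, the difference $x-x'$ is admissible. Moreover $\mathcal N(x-x')=2(E-Y)$, where $Y$ is the sum of $\log B_u$ over the groups in which the two choices agree. Since $2-1/B\le B^{3/5}$ for integers $B\ge2$,

$$\mathbb Ee^Y=\prod_u(2-1/B_u)^{\nu_u}\le e^{3E/5}.$$

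So $\mathbb P(\mathcal N(x-x')\le2E/5)\le e^{-E/5}$. Greedy selection yields at least $e^{E/5}$ outcomes whose images are $2E/5$-separated in the $\|\cdot\|_*$-ball of radius $E$. Comparing volumes gives $e^{E/5}\le6^n$. Hence $n\ge D/(120\log6)\ge D/216$. $\square$

The rewinding design requires the sensor to know $S_k$ at time $k$. This requirement can be removed by making the rows repeat approximately at every time scale at once. The recursion below has the form of the $(u,u+v)$ construction behind polar codes [12]. We also use the fact that random matrices tolerate the deletion of rows [13].

**Theorem 6** (Exact Recovery from a Fixed Stream of Rows).

*There is an absolute constant $C$ with the following property. For every $p$ and $K$, there are a periodic stream of rows and a function $\lambda(\cdot)$, with rational values of $O(p\log(2Kp))$ bits, that serve all $(S_k)$ and $(n_k)$ satisfying (1). Namely, if frame $k$ reads the next $2\lfloor n_k/2\rfloor$ rows of the stream, then (P1) with weights $\lambda_k=\lambda(S_k)$ is exact.*

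*Proof.* **The base matrix.** We use two standard facts [14, Theorems 9.2 and 6.13]. Recall that $\delta_{2S}(G)$ is the least $\delta$ such that $|\|Gv\|_2^2-\|v\|_2^2|\le\delta\|v\|_2^2$ for all $2S$-sparse $v$.

- An $m\times p$ random sign matrix, divided by $\sqrt m$, has $\delta_{2S}\le1/5$ with probability at least $1-2e^{-cm}$ once $m$ exceeds a constant times $\psi(S)$.
- If $\delta_{2S}(G)\le1/5$, then $\|d_T\|_1\le\frac14\|d\|_1+2\sqrt S\|Gd\|_2$ for all $d$ and $|T|\le S$.

Choose $\alpha\in(0,1/2]$ with $\alpha\log(e/\alpha)\le c/4$. For a large constant $C_1\ge2$, let $j(S)$ be the least integer with $2^{j(S)}\ge8C_1\psi(S)$, and let $J=j(p)$. We claim there are $g_0,\dots,g_{2^J-1}\in\{\pm1\}^p$ such that

$$\|d_T\|_1\le\tfrac14\|d\|_1+2\sqrt S\max_{s\in M}|\langle g_s,d\rangle| \tag{8}$$

for all $S$, $d$ and $|T|\le S$, and every $M$ containing at least a fraction $1-\alpha$ of the first $\mu=2^{j(S)-3}$ indices. For each $S$ there are at most $(e/\alpha)^{\alpha\mu}$ such subsets of these indices. Since $\mu\ge C_1\log(ep)$, random signs fail with total probability at most $2p(ep)^{-cC_1/4}<1$.

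**The stream and the weights.** Set

$$\gamma=\frac1{256Kp},\qquad\rho_J=1,\qquad\eta_j=\gamma\rho_j,\qquad\rho_{j-1}=\eta_j^2,\qquad\lambda(S)=\frac1{\rho_{j(S)}} .$$

A *cell of level* $j$, for $0\le j\le J$, is an integer interval $(2^jv,2^j(v+1)]$ with $v\in\mathbb Z$. We attach vectors $g_s^B$, $0\le s<2^j$, to each such cell $B$. At level $J$, put $g_s^B=g_s$. If $B$ has level $j$ and halves $L$ and $R$, put

$$g_s^L=g_s^B,\qquad g_s^R=g_s^B+\eta_j\,g^B_{s+2^{j-1}},\qquad0\le s<2^{j-1}. \tag{9}$$

All entries are at most $\prod_j(1+\eta_j)\le2$ in magnitude. If $B'\subset B$ and $B$ has level $j$, then

$$\|g_s^{B'}-g_s^B\|_\infty\le2\sum_{i\le j}\eta_i\le4\eta_j\qquad(s<|B'|). \tag{10}$$

Let $z_t=g_0^{\{t\}}$ and $\sigma=\lfloor2^J/3\rfloor$. The stream is $z_1,z_{1+\sigma},z_2,z_{2+\sigma},\dots$. Since $\rho_j=\gamma^{2^{J-j+1}-2}$ and $2^J=O(p)$, the bit lengths are as stated.

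Put $\tau_k=\sum_{u<k}\lfloor n_u/2\rfloor$, $j_k=j(S_k)$ and $m_k=2^{j_k}$. Frame $k$ reads $z_t$ and $z_{t+\sigma}$ for $\tau_k<t\le\tau_{k+1}$. Let $h$ be null with $\mathcal N(h)=1$. Write $h(t)=h_k$ for these $t$, and $h(t)=0$ for $t\le0$. Then

$$\|h(t)\|_1\le1,\qquad\sum_{u:\,j_u\le j}\|d_u\|_1\le\rho_j. \tag{11}$$

**Isolating an increment.** Take $Q=16/\alpha$ and $C=48QC_1$. Condition (1) forces $n_k\ge2$, so $\lfloor n_k/2\rfloor\ge n_k/3$ and $(\lfloor n_k/2\rfloor)$ covers $(Qm_k)$.

Fix $k$ and write $j=j_k$. The indices $u\le K+1$ with $|\tau_u-\tau_k|<m_k$ form an interval. By covering, the sum of their $m_u$ minus the largest is less than $2m_k/Q<m_k$. So $m_k$ is the unique largest. In particular $K+1$ is not among these indices, and

$$\sum_{u\ne k:\ |\tau_u-\tau_k|<m_k}m_u<\frac{2m_k}{Q}=\alpha\,2^{j-3}. \tag{12}$$

The distance from $\sigma$ to $2^j\mathbb Z$ is at least $2^j/3-1\ge2^j/4$. Hence one of $\tau_k$ and $\tau_k+\sigma$ is at distance at least $2^j/8$ from $2^j\mathbb Z$. In the second case, shift all the $\tau_u$ and the argument of $h$ by $\sigma$, which amounts to using the rows $z_{t+\sigma}$. In either case $\langle z_t,h(t)\rangle=0$ for all $t\le\tau_{K+1}$.

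Let $B^*$ be the cell of level $j$ containing $\tau_k$. It ends before $\tau_{K+1}$. Its first eighth $B^-$ lies in $(-\infty,\tau_k]$, and its last eighth $B^+$ lies in $(\tau_k,\infty)$.

**Surviving rows.** Increment $u$ *splits* a cell if the cell contains both $\tau_u$ and $\tau_u+1$. A cell of level $i$ is *blocked* if it is split by some $u$ with $j_u\ge i$. For cells $B\subset B^*$, define sets $M_B\subset[0,|B|)$ as follows. Singletons have $M_B=\{0\}$, blocked cells have $M_B=\emptyset$, and any other cell of level $i$ has

$$M_B=(M_L\cup M_R)\ \cup\ \big(2^{i-1}+(M_L\cap M_R)\big).$$

In the last case $|M_B|=|M_L|+|M_R|$. Induction on the level therefore gives

$$|B|-|M_B|\le\sum_{u\text{ splits }B}m_u. \tag{13}$$

We claim that, for $B$ of level $i$,

$$|\langle g_s^B,h(t)\rangle|\le\rho_i\qquad\text{for all }s\in M_B,\ t\in B. \tag{14}$$

At level $0$ the left side is zero, and for blocked cells there is nothing to prove. On any other cell, (11) shows that $h(t)$ varies by at most $\rho_{i-1}$ in $\ell_1$-norm. By induction, $|\langle g_s^L,h(t)\rangle|\le3\rho_{i-1}$ for $s\in M_L$ and all $t\in B$, and likewise for $R$. Now apply (9).

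- For $s\in M_L\cup M_R$, we get $|\langle g_s^B,h(t)\rangle|\le3\rho_{i-1}+2\eta_i$.
- For $s\in M_L\cap M_R$, we get $|\langle g^B_{s+2^{i-1}},h(t)\rangle|\le6\rho_{i-1}/\eta_i=6\eta_i$.

Both bounds are at most $\rho_i$, which proves (14).

**Conclusion.** Let $M=M_{B^-}\cap M_{B^+}$. Increment $k$ splits neither cell. By (12) and (13), $M$ omits at most a fraction $\alpha$ of $[0,2^{j-3})$.

Take $s\in M$ and $t^\pm\in B^\pm$. By (14), (10) and (11),

$$|\langle g_s^{B^*},h(t^\pm)\rangle|\le\rho_{j-3}+4\eta_j\le5\eta_j .$$

All increments other than $k$ that split $B^*$ have $j_u<j$, so $\|h(t^+)-h(t^-)-d_k\|_1\le\rho_{j-1}\le\eta_j$. Hence $|\langle g_s^{B^*},d_k\rangle|\le12\eta_j$. Also $\|g_s-g_s^{B^*}\|_\infty\le4\gamma$ by (10), and $\|d_k\|_1\le\rho_j$. Thus $|\langle g_s,d_k\rangle|\le16\gamma\rho_j$, and (8) gives

$$\lambda_k\|d_{k,T_k}\|_1\le\tfrac14\lambda_k\|d_k\|_1+32\gamma\sqrt p .$$

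Summing over $k$ yields $\mathcal N_T(h)\le\frac14+\frac18<\frac12$. $\square$

We return to the Gaussian rewinding design, and now allow noise and increments that are only approximately sparse.

**Theorem 7** (Stable Recovery Throughout the Region).

*Under the hypotheses of Theorem 4(b), let $\bar x$ be any sequence and let $y_k=A_k\bar x_k+e_k$ with $\|e_k\|_2\le\epsilon_k$. Let $T_k$ index the $S_k$ entries of $\bar w_k$ of largest magnitude. Every solution $x^*$ of (P2) with the standard weights has increments $w_k^*$ satisfying*

$$\sum_{k=1}^K\frac{\|w_k^*-\bar w_k\|_1}{\sqrt{S_k}}\le17\sum_{k=1}^K\Big(\frac{\epsilon_k}{\sqrt{m_k}}+\frac{\epsilon_k}{\sqrt{m_{k+1}}}\Big)+4\sum_{k=1}^K\frac{\|\bar w_{k,T_k^c}\|_1}{\sqrt{S_k}} .$$

*Proof.* Let $h=x^*-\bar x$, so that $\|A_uh_u\|_2\le2\epsilon_u$. Combining (2) and (7) gives

$$\mathcal N(h)\le8\sum_kR_k+4\sum_k\lambda_k\|\bar w_{k,T_k^c}\|_1 .$$

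Frame $0$ contributes nothing to $R_k$. By Cauchy–Schwarz, frame $u\ge1$ contributes at most $2\epsilon_u/\sqrt{m_k}$. For $k\le u$, it contributes only if $u\in N(k)\cup\{k\}$. For $k>u$, it contributes only if $u+1\in N(k)\cup\{k\}$. By (6), its total contribution to $\sum_kR_k$ is at most $2\epsilon_u\cdot\frac{20}{19}(m_u^{-1/2}+m_{u+1}^{-1/2})$. The result follows because $16\cdot\frac{20}{19}<17$. $\square$

The factors $m_k^{-1/2}$ appear because our rows have entries of unit variance. The bound in Theorem 3 of [1] has earlier reconstruction errors on its right side, whereas this one is explicit. It controls the increments in a weighted $\ell_1$-norm, and it does not assert that the error in the frames stays bounded as $K$ grows.

## 4 Examples

The following examples are calculations from the results above. We report no simulations.

### 4.1 Two frames

For $K=2$, covering means

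$$n_1\ge\min(m_1,m_2),\qquad n_2\ge m_2,\qquad n_1+n_2\ge m_1+m_2 .$$

When $S_2\ll S_1$, the measurements needed for the first frame can be divided almost arbitrarily between the two frames. When $S_2\gg S_1$, the second frame must supply its own. This is consistent with the asymmetry that Ba et al. observed numerically for distinct matrices, which their theorem does not predict [1, Section 4.1].

### 4.2 A video with scene cuts

Let $L$ divide $K$ and let $2\le S\le S'\le p$. Put $S_k=S'$ when $k\equiv1\pmod L$, and $S_k=S$ otherwise. Suppose every frame has the same number $n$ of measurements.

If $[a,b+1]$ contains $z\ge1$ cuts, counting $K+1$ as a cut, then $(z-1)L\le b-a+1$. So the expression in parentheses in (1) is always at most $(b-a+1)(\psi(S)+\psi(S')/L)$. On $[1,K]$ it is at least half of this. By Theorems 4 and 5, the least rate at which (P1) can be exact is

$$n\asymp S\log\frac{ep}{S}+\frac{S'}{L}\log\frac{ep}{S'} .$$

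At a constant rate, the nested design uses one matrix throughout, and then every decoder needs $n\ge\min(2S',p)$. So does every method that must recover each frame on arrival. For $S=2$ and $S'=L=p$, the requirement falls from $p$ to $O(\log p)$ measurements per frame. By Theorem 6, the sensor need not know when the cuts occur.

## 5 Discussion

We have determined the measurement region of differential $\ell_1$-minimization up to an absolute constant when all $S_k\ge2$, and the region for uniqueness exactly. The convex program of [1] attains its optimal region without modification once nested matrices are replaced by overlapping ones. The frames and the increments may both be dense, provided large increments are suitably separated.

The two constructions have different costs, and we have not optimized the constants in either. The rewinding design is stable and uses the standard weights, but the sensor must know the current sparsity bound. The fixed stream needs no such knowledge, but its entries require high precision and its weights span an exponential range, so we claim only noiseless recovery for it. It remains open whether a fixed stream can attain (1) with polynomially bounded weights and noise amplification.

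## References

[1] D. Ba, B. Babadi, P. Purdon, and E. Brown. Exact and stable recovery of sequences of signals with sparse increments via differential $\ell_1$-minimization. In *Advances in Neural Information Processing Systems 25*, 2012.

[2] E.J. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory*, 51(12):4203–4215, 2005.

[3] D.L. Donoho. Compressed sensing. *IEEE Trans. Inform. Theory*, 52(4):1289–1306, 2006.

[4] A. Kazemipour, J. Liu, P. Kanold, M. Wu, and B. Babadi. Efficient estimation of compressible state-space models with application to calcium signal deconvolution. arXiv:1610.06461, 2016.

[5] N. Vaswani and J. Zhan. Recursive recovery of sparse signal sequences from compressive measurements: a review. arXiv:1602.04518, 2016.

[6] J.F.C. Mota, N. Deligiannis, A.C. Sankaranarayanan, V. Cevher, and M.R.D. Rodrigues. Adaptive-rate reconstruction of time-varying signals with application in compressive foreground extraction. *IEEE Trans. Signal Process.*, 64(14), 2016.

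[7] K. Poe, E. Mallada, and R. Vidal. Necessary and sufficient conditions for simultaneous state and input recovery of linear systems with sparse inputs by $\ell_1$-minimization. arXiv:2304.05526, 2023.

[8] M.F. Duarte, M.B. Wakin, D. Baron, S. Sarvotham, and R.G. Baraniuk. Measurement bounds for sparse signal ensembles via graphical models. arXiv:1102.2677, 2011.

[9] D. Baron, M.F. Duarte, M.B. Wakin, S. Sarvotham, and R.G. Baraniuk. Distributed compressive sensing. arXiv:0901.3403, 2009.

[10] S.S. Pradhan and K. Ramchandran. Generalized coset codes for distributed binning. *IEEE Trans. Inform. Theory*, 51(10), 2005.

[11] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity*, 26(6):629–640, 2010.

[12] E. Arıkan. Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Trans. Inform. Theory*, 55(7):3051–3073, 2009.

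[13] M.A. Davenport, J.N. Laska, P.T. Boufounos, and R.G. Baraniuk. A simple proof that random matrices are democratic. arXiv:0911.0736, 2009.

[14] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[15] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
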